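\documentclass[11pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\title[Maximum escape time with an exact size constraint]{Approximating maximum escape times in directed graphs with an exact size constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give deterministic polynomial-time approximation algorithms for finding a vertex set of prescribed size that a random walk is slow to leave. The size bound is never exceeded. Put $\beta=\sqrt{\log n}\,\log\log n$. On every strongly connected weighted directed graph with $n$ vertices, we obtain the factor $O(\beta)$ for two problems: maximizing the escape time from the best starting vertex over sets of $k$ vertices, and maximizing the stationary mean escape time over sets of bounded stationary measure. For the uniform mean escape time of Boyd, Fraiman, Marzuola, Mucha and Osting, the factor is $O(\beta\min\{k,\kappa^3\})$, where $\kappa$ is the ratio of the largest to the smallest stationary probability. For undirected graphs we approximate the spectral profile within $O(\beta)$, without the size violation of earlier algorithms. Assuming the Small-Set Expansion Hypothesis, the uniform mean is NP-hard to approximate within any constant on regular weighted undirected graphs, and within $n^{1-\varepsilon}$ on general weighted directed graphs. The main tool is an $O(\beta)$-approximation for the set of given size that a Markov chain is least likely to hit.
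\end{abstract}

\maketitle

\section{Introduction}

Many methods in network analysis look for a group of $k$ vertices that holds together better than any other group of that size. The most studied version, densest $k$-subgraph, appears to be very hard. Its best known approximation factor is $n^{1/4+\varepsilon}$ \cite{BCCFV}, and the exponential time hypothesis excludes factors that are almost polynomial \cite{Man}. Versions based on cuts are easier on undirected graphs, where R\"acke's decomposition gives the factor $O(\log n)$ at any prescribed size \cite{Rac}. On directed graphs, however, it is NP-hard even to decide whether some bisection has no edge crossing in a given direction \cite{FY}.

Boyd, Fraiman, Marzuola, Mucha and Osting \cite{BFMMO} proposed to score a set by the mean time that a random walk needs to escape from it. This score makes sense on directed graphs as it stands. They gave a rearrangement algorithm, proved that it increases a relaxed energy and terminates, and found that it recovers planted subgraphs well. Their analysis does not compare the output with the optimum. It thus leaves open whether the escape time problem is any more tractable than the problems it is meant to complement.

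The closest guarantees concern undirected graphs and allow the output to be too large. The spectral profile \cite{GMT} is the smallest Dirichlet eigenvalue of a set of stationary measure at most $\delta$. Raghavendra, Steurer and Tetali \cite{RSTe} approximate it within $O(\log(1/\delta))$ using a set of measure $O(\delta)$. Random walk methods give other trade-offs between size and quality \cite{ABS,KL,OW,OT}. For example, if a set of volume $k$ has conductance $\phi$, Kwok and Lau \cite{KL} find a set of volume $(1+\varepsilon)k$ and conductance $O(\sqrt{\phi\log k/\varepsilon})$. See also \cite{BFK} for cuts. The excess size cannot simply be trimmed, since deleting a small fraction of a set can destroy its escape time. Work on choosing sets that a walk hits \emph{quickly} \cite{Hunt,MMG} relies on greedy submodular maximization. Our problem leads instead to submodular minimization under a size constraint, for which general methods must lose a factor of order $\sqrt{n/\log n}$ \cite{SF}.

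Here we show that escape times can be optimized within a factor that is less than logarithmic, with no excess size and without reversibility. For the uniform average used in \cite{BFMMO}, the factor also depends on how uneven the stationary distribution is, and we show that it must, under a standard hardness hypothesis.

\subsection{The Problem and the Main Results}

Let $G$ be a strongly connected directed graph on a set $V$ of $n\ge16$ vertices, with rational edge weights given in binary. Let $P$ be the transition matrix of its random walk, $L=I-P$, and $\pi$ the stationary distribution. Put
\[
\kappa=\frac{\max_x\pi_x}{\min_x\pi_x},\qquad \beta=\sqrt{\log n}\,\log\log n .
\]
For $S\subsetneq V$, let $T_S$ be the first time at which the walk is outside $S$, and let $u_S(x)=\Ex_xT_S$. Thus $Lu_S=1$ on $S$ and $u_S=0$ elsewhere. We consider the three scores
\[
\tau_\infty(S)=\max_x u_S(x),\qquad
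\tau(S)=\frac1n\sum_xu_S(x),\qquad
\tau_\pi(S)=\sum_x\pi_xu_S(x).
\]
Each increases with $S$. The subgraph detection problem of \cite{BFMMO} is
\begin{equation}\label{e:problem}
\max_{|S|=k}\tau(S).
\end{equation}
For undirected graphs, let $\lambda(S)$ be the smallest eigenvalue of the submatrix $L_{SS}$. The spectral profile is $\Lambda(\delta)=\min\{\lambda(S):0<\pi(S)\le\delta\}$.

\begin{theorem}\label{t:main}
There are an absolute constant $C$ and deterministic polynomial-time algorithms which, given $G$ and either $1\le k<n$ or $\min_x\pi_x\le\delta<1$, return the following sets.
\begin{enumerate}
\item[(a)] A set with $|S|=k$ and $\tau_\infty(S)\ge (C\beta)^{-1}\max_{|S'|=k}\tau_\infty(S')$.
\item[(b)] A set with $|S|=k$ and $\tau(S)\ge (C\beta\min\{k,\kappa^3\})^{-1}\max_{|S'|=k}\tau(S')$.
\item[(c)] A set with $\pi(S)\le\delta$ and $\tau_\pi(S)\ge (C\beta)^{-1}\max_{\pi(S')\le\delta}\tau_\pi(S')$.
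\item[(d)] If $G$ is undirected, a nonempty set with $\pi(S)\le\delta$ and $\lambda(S)\le C\beta\Lambda(\delta)$.
\end{enumerate}
\end{theorem}

In particular, \eqref{e:problem} has an $O(\beta)$-approximation on regular directed graphs, and on undirected graphs whose degrees agree up to a constant factor. Part (d) removes the size violation in \cite{RSTe}, and it also has the smaller factor when $\log(1/\delta)\gg\beta$. We know of no earlier polylogarithmic guarantee for any of the four problems with the size bound enforced.

The next result uses the Small-Set Expansion Hypothesis \cite{RS}, which is recalled in Section~\ref{s:hard}.

\begin{theorem}\label{t:hard}
Assume the Small-Set Expansion Hypothesis. Then it is NP-hard to approximate \eqref{e:problem}
\begin{enumerate}
\item[(a)] within any constant factor, on regular weighted undirected graphs;
\item[(b)] within $n^{1-\varepsilon}$, for any fixed $0<\varepsilon<1$, on weighted directed graphs with $\kappa\le2n^5$.
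\end{enumerate}
\end{theorem}

Under this hypothesis the approximability of \eqref{e:problem} on general directed graphs is therefore $n^{1\pm o(1)}$, and some power of $\kappa$ is needed in Theorem~\ref{t:main}(b). The difficulty comes from averaging uniformly rather than from the direction of the edges: parts (a) and (c) of Theorem~\ref{t:main} hold on the same hard graphs.

\subsection{Outline of the Paper}

Section~\ref{s:analysis} proves Theorem~\ref{t:main}. We first associate an undirected network with each time scale of a directed walk, and show how to find small sets with small boundary in it. These sets may be too large by a constant factor. To meet the size bound exactly, we choose the vertices to be \emph{excluded}. Their cost is the probability that the walk hits them. This cost is monotone, and the vertices that a fractional solution covers to a constant extent can all be bought at a constant multiple of its price. This gives Theorem~\ref{t:hit}, our main tool. We then show how to find a suitable starting distribution for the walk, and how to combine all time scales without further loss. Section~\ref{s:hard} proves Theorem~\ref{t:hard}, and Section~\ref{s:disc} discusses what remains open.

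\section{Analysis of the proposed methods}\label{s:analysis}

Throughout, $n\ge16$ is an upper bound on the number of vertices, and $C$ denotes absolute constants. A vector $\mu$ also denotes the corresponding diagonal matrix, and $\mu(A)=\sum_{x\in A}\mu_x$. We write $|g|_1=\sum_x|g_x|$. Several algorithms need an unknown quantity up to a factor of two. Its logarithm is always polynomially bounded in the input length, so we try all powers of two, discard failed runs, and keep the best output.

\subsection{From directed walks to undirected networks}

A \emph{network} is a finite set with weights $\mu>0$ and a quadratic form
\[
\cE(f)=\sum_{\{x,y\}}c_{xy}(f_x-f_y)^2+\sum_xc_xf_x^2,
\qquad c_{xy},c_x\ge0,\qquad c_x+\sum_{y\ne x}c_{xy}\le\mu_x .
\]
We call the $c_x$ killing terms. The norms $\|\cdot\|_1$ and $\|\cdot\|$ are those of $\ell^1(\mu)$ and $\ell^2(\mu)$, so $\cE(f)\le2\|f\|^2$. The boundary of a set is $\partial A=\cE(1_A)$, which is subadditive. For a vertex set $W$, put $\cE_W(f)=\sum_{\{x,y\}\subset W}c_{xy}(f_x-f_y)^2$. These forms extend to vector-valued $f$ by summing over coordinates.

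Call a matrix $Q$ \emph{balanced} if its off-diagonal entries are nonpositive, $Q1\ge0$, and $Q^T1\ge0$. An example is $Q=\pi L$. Let $\mu\ge0$ be nonzero, and suppose that $\mu>0$ or that $Q$ is invertible. Then $Q+\mu$ is a nonsingular M-matrix, so its inverse is nonnegative. Put $R=(Q+\mu)^{-1}\mu$. The row and column sum conditions give
\begin{equation}\label{e:sub}
R1\le1,\qquad \mu^T(Q+\mu)^{-1}\le1^T .
\end{equation}
Hence the nonnegative matrix $\mu R$ has row and column sums at most $\mu$. Symmetrizing it shows that
\begin{equation}\label{e:form}
\cE(f)=\sum_x\mu_xf_x\,(f-Rf)_x
\end{equation}
defines a network on $\{\mu>0\}$. Note that we symmetrize the resolvent $R$. Symmetrizing $Q$ itself would discard the drift of the walk.

For $0\le a<b$, define the ramp $\chi_{a,b}(s)=\big((s-a)_+-(s-b)_+\big)/(b-a)$.

\begin{lemma}\label{l:basic}
Let $Q,\mu,R,\cE$ be as above.
\begin{enumerate}
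\item[(i)] For every $f$, we have $|Q\chi_{a,b}(f)|_1\le\frac4{b-a}\sum_{x:f_x>a}(Qf)_+(x)$.
\item[(ii)] If $0\le f\le1$, then $\cE(f)\le|Qf|_1$.
\item[(iii)] If $\partial A\le\mu(A)/8$, then $\psi=R1_A$ satisfies
\[
Q\psi\le\mu1_A,\qquad \sum_x\mu_x\psi_x\le\mu(A),\qquad \mu\{\psi\ge3/4\}\ge\mu(A)/2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $g=(f-a)_+$. If $f_x\le a$, then $(Qg)_x\le0$. If $f_x>a$, then $g\ge f-a$ with equality at $x$, so $(Qg)_x\le(Qf)_x-a(Q1)_x\le(Qf)_x$. Since $1^TQg\ge0$, we obtain $|Qg|_1\le2\sum_{f_x>a}(Qf)_+(x)$. Apply this at $a$ and at $b$.

(ii) Use $f-Rf=(Q+\mu)^{-1}Qf$ and \eqref{e:sub}.

(iii) The first two claims follow from $Q\psi=\mu(1_A-\psi)$ and \eqref{e:sub}. The third is Markov's inequality, since $0\le\psi\le1$ and $\partial A=\sum_{x\in A}\mu_x(1-\psi_x)$.
\end{proof}

\subsection{Small sets with small boundary}

In any network, the Cauchy--Schwarz inequality gives the usual estimate behind Cheeger's inequality:
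\begin{equation}\label{e:cheeger}
\int_0^\infty\partial\{\phi^2>s\}\,ds\le\sqrt{2\cE(\phi)}\,\|\phi\|\qquad(\phi\ge0).
\end{equation}
We use the following standard local version (compare \cite{ABS,GMT}).

\begin{lemma}\label{l:sweep}
If $\phi\ge0$ and $\|\phi\|^2>\cE(\phi)/\rho+\|\phi\|_1^2/m$, then some nonempty level set $A=\{\phi>s\}$ has $\mu(A)\le4m$ and $\partial A\le2\sqrt\rho\,\mu(A)$.
\end{lemma}

\begin{proof}
Let $a=\|\phi\|_1/(4m)$ and $\psi=(\phi-a)_+$. The support of $\psi$ has measure at most $4m$, and $\|\psi\|^2\ge\|\phi\|^2-2a\|\phi\|_1\ge\|\phi\|^2/2$. Thus $\cE(\psi)\le\cE(\phi)\le2\rho\|\psi\|^2$. Apply \eqref{e:cheeger} to $\psi$.
\end{proof}

From now on, fix
\[
\eta=2^{-38}/\sqrt{\log n}.
\]
The next proposition combines two known techniques. One is the decomposition by heat kernels of Arora, Barak and Steurer \cite{ABS}, in the trace form of O'Donnell and Witmer \cite{OW}. The other is semidefinite rounding in the style of \cite{CMM,RSTe}. The first reduces the size to $K$ times the target and tolerates Rayleigh quotients of order $\log K/\log n$. The second removes the factor $K$ and tolerates quotients of order $1/\log K$. We apply both to the same semidefinite solution, with $\log K=\sqrt{\log n}$.

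\begin{proposition}\label{p:small}
There is a polynomial-time algorithm with the following property. Its input is a network and a number $m>0$. If some $f\ne0$ has $\mu\{f\ne0\}\le m$ and $\cE(f)\le\eta\|f\|^2$, it returns a nonempty set $A$ with $\mu(A)\le40m$ and $\partial A\le\mu(A)/32$.
\end{proposition}

\begin{proof}
Put $\rho=2^{-36}$ and $K=e^{\sqrt{\log n}}$, so that $\eta\le\rho/4$.

\emph{Step 1: unit vectors.} Find vectors $v_x\in\mathbb R^n$ such that
\begin{equation}\label{e:sdp}
\sum_x\mu_x|v_x|^2=1,\qquad \cE(v)\le\eta,\qquad
\Big|\sum_x\mu_xa_xv_x\Big|^2\le m\sum_x\mu_xa_x^2|v_x|^2\quad\text{for all real }(a_x).
\end{equation}
This is a semidefinite program in the Gram matrix. The scalars $f_x/\|f\|$ satisfy it, by Cauchy--Schwarz. Let $e_x=v_x/|v_x|$ when $v_x\neq0$, and let $U_s=\{x:|v_x|^2>s\}$. We have $\int_0^\infty\mu(U_s)\,ds=1$, and $\int_0^\infty\partial U_s\,ds\le\sqrt{2\eta}$ by \eqref{e:cheeger}. Since $|v_x||v_y||e_x-e_y|^2\le|v_x-v_y|^2$, we also have $\int_0^\infty\cE_{U_s}(e)\,ds\le\eta$. So some nonempty $U=U_s$ satisfies
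\[
\partial U\le3\sqrt\eta\,\mu(U),\qquad \cE_U(e)\le2\eta\,\mu(U).
\]
If $\mu(U)\le2m$, return $U$. Assume otherwise.

By \eqref{e:sdp}, the matrix $Y=(\sqrt{\mu_x\mu_y}\langle e_x,e_y\rangle)_{x,y\in U}$ satisfies $0\preceq Y\preceq mI$. The diagonal entries of $Y^2\preceq mY$ give $\sum_{y\in U}\mu_y\langle e_x,e_y\rangle^2\le m$. Hence
\begin{equation}\label{e:near}
\mu\{y\in U:|e_x-e_y|<1\}\le4m\qquad(x\in U).
\end{equation}

\emph{Step 2: pieces of measure $O(mK)$.} Let $W\subset U$ have $\mu(W)\ge\mu(U)/2>m$. Let $\Delta$ be the self-adjoint operator on $\ell^2(W,\mu)$ with form $\cE_W$, written in the orthonormal basis $1_x/\sqrt{\mu_x}$. Then $\tr Y_{WW}=\mu(W)$ and $\tr(\Delta Y_{WW})=\cE_W(e)\le4\eta\mu(W)$. Put $F(s)=\tr e^{-s\Delta}$ and take $s=(\log n)/\rho$. By Jensen's inequality,
\[
F(s)\ge\frac1m\tr(Y_{WW}e^{-s\Delta})\ge\frac{\mu(W)}me^{-4\eta s}=\frac{\mu(W)}{mK}.
\]
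The function $\log F$ is convex and $F(0)\le n$. Therefore
\[
-\frac{F'(s)}{F(s)}\le\frac{\log n+4\eta s}{s}\le2\rho .
\]
The nonnegative functions $\phi_x=e^{-s\Delta/2}(1_x/\mu_x)$, $x\in W$, satisfy
\[
\|\phi_x\|_1=1,\qquad\sum_x\mu_x\|\phi_x\|^2=F(s),\qquad\sum_x\mu_x\cE_W(\phi_x)=-F'(s).
\]
So one of them has $\|\phi_x\|^2>\cE_W(\phi_x)/(4\rho)+\|\phi_x\|_1^2/(4mK)$. Lemma~\ref{l:sweep}, in the network $(W,\mu,\cE_W)$, gives a nonempty $D\subset W$ with $\mu(D)\le16mK$ and $\cE_W(1_D)\le4\sqrt\rho\,\mu(D)$.

Start with $W=U$ and remove such sets until $\mu(W)<\mu(U)/2$. Each edge that is cut lies in the boundaries of at most two pieces. So the disjoint pieces $D_i$ satisfy
\[
\sum_i\mu(D_i)>\frac{\mu(U)}2,\qquad
\sum_i\partial D_i\le\partial U+8\sqrt\rho\,\mu(U)\le10\sqrt\rho\,\mu(U).
\]

\emph{Step 3: removing the factor $K$.} Let $\theta=\lceil\log(16K)\rceil\le5\sqrt{\log n}$ and $\ell=2(n+1)\theta$. Let $\xi_1,\dots,\xi_\ell$ be independent and uniform among the $2n$ signed coordinate vectors. Define
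\[
\phi(x)=\prod_{j=1}^\ell\frac{1+\langle\xi_j,e_x\rangle}{\sqrt{1+1/n}}\ \ge0\qquad(x\in U).
\]
Then
\[
\Ex\,\phi(x)\phi(y)=\Big(1-\frac{|e_x-e_y|^2}{2(n+1)}\Big)^{\ell}
\in\Big[1-\theta|e_x-e_y|^2,\ e^{-\theta|e_x-e_y|^2}\Big].
\]
Put $g_i=\phi1_{D_i}$. Then $\Ex\|g_i\|^2=\mu(D_i)$. By \eqref{e:near},
\[
\Ex\|g_i\|_1^2\le\mu(D_i)\,(4m+16mKe^{-\theta})\le5m\,\mu(D_i).
\]
Moreover, since $4\theta\eta\le5\rho$,
\[
\sum_i\Ex\,\cE(g_i)\le2\theta\,\cE_U(e)+\sum_i\partial D_i\le11\sqrt\rho\,\mu(U)\le22\sqrt\rho\sum_i\mu(D_i).
\]
As $2^{12}\cdot22\sqrt\rho<1/2$, the quantity
\[
\sum_i\Big(\|g_i\|^2-2^{12}\cE(g_i)-\frac{\|g_i\|_1^2}{10m}\Big)
\]
has positive expectation. It is a quadratic form in $\phi$, so its conditional expectations given $\xi_1,\dots,\xi_j$ are explicit. We can therefore fix the $\xi_j$ one at a time and keep it positive. Some summand is then positive, and Lemma~\ref{l:sweep} gives $A$.
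\end{proof}

\begin{remark}
Our proofs treat semidefinite programs, eigenvectors and matrix exponentials as computed exactly. Polynomially many bits suffice, after changing absolute constants. For \eqref{e:sdp}, first move the vertices with $\mu_x>m$ out of the network, turning edges to them into killing terms. Adding a tiny multiple of the identity to an approximate Gram matrix then restores the last constraint with $2m$ in place of $m$. All later uses of these computations allow constant-factor slack.
\end{remark}

\subsection{Optimization scheme}

\subsubsection{The set that is least likely to be hit}

In this subsection only, $P$ is any rational substochastic matrix with spectral radius less than one, and $\nu\ge0$ is an initial measure. Let $h_A(x)$ be the probability that the chain started at $x$ ever visits $A$, including at time zero. Define
\[
\capa(A)=\sum_x\nu_xh_A(x).
\]
This set function is monotone and subadditive.

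\begin{theorem}\label{t:hit}
Given $P$, $\nu$, weights $\omega>0$ and $0<r\le\omega(V)$, all rational, one can find in deterministic polynomial time a set $A$ with
\[
\omega(A)\ge r,\qquad \capa(A)\le C\beta\min_{\omega(A')\ge r}\capa(A').
\]
\end{theorem}

Let $\hat\nu^T=\nu^T(I-P)^{-1}$ be the vector of expected numbers of visits. States with $\hat\nu_x=0$ can be included in $A$ for free, so we delete them and reduce $r$ accordingly. Then $Q=\hat\nu(I-P)$ is balanced and invertible, with $Q^T1=\nu$. Recall that $h_A$ is the least function $h\ge1_A$ with $Qh\ge0$. It follows that
\begin{equation}\label{e:level}
|Qh_A|_1=\capa(A),\qquad
\capa\{\psi\ge s\}\le\frac{|(Q\psi)_+|_1}{s}\quad\text{for all $\psi$ and all $s>0$}.
\end{equation}
For the second claim, compare $h_{\{\psi\ge s\}}$ with $Q^{-1}(Q\psi)_+/s$.

We first find a set that is cheap and has a good ratio of weight to cost. The kernel $Q^{-1}$ used below is the Martin kernel that Benjamini, Pemantle and Peres \cite{BPP} use to estimate hitting probabilities.

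\begin{lemma}\label{l:oracle}
There are an integer $\alpha=O(\beta)$ and a polynomial-time algorithm with the following property. Its input is $w\ge0$ and $p>0$. If $\capa(A^*)\le p$ and $w(A^*)>0$, it returns a nonempty set $A$ with
\[
\capa(A)\le\alpha p,\qquad \frac{w(A)}{\capa(A)}\ge\frac{w(A^*)}{\alpha p}.
\]
\end{lemma}

\begin{proof}
We describe two families of candidates. The algorithm returns the one with the best ratio among those of cost at most $\alpha p$. Put $h=h_{A^*}$ and $F=\{h\ge1/2\}$.

\emph{Case 1: $w(F)\ge w(A^*)\log n$.} The candidates are the sets $A_{y,s}=\{x:(Q^{-1})_{xy}\ge s\}$. There are at most $n^2$ nonempty ones, and $\capa(A_{y,s})\le1/s$ by \eqref{e:level}. Let $\varrho$ be the best ratio among those of cost at most $4p$, or zero if there are none. Let $F'=\{x\in F:w_x\ge w(F)/(2n)\}$, so $w(F')\ge w(F)/2$. From $h=Q^{-1}(Qh)$ we get
\[
\frac{w(F')}2\le\sum_{x\in F'}w_xh_x=\sum_y(Qh)_y\int_0^\infty w(F'\cap A_{y,s})\,ds,
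\qquad\sum_y(Qh)_y\le p .
\]
The range $s<1/(4p)$ contributes at most $w(F')/4$. For larger $s$ the integrand is at most $\varrho/s$. It therefore vanishes for $s>2n\varrho/w(F)$, by the definition of $F'$. Thus $\varrho>0$ and
\[
\frac{w(F)}8\le p\varrho\,\log\frac{8np\varrho}{w(F)} .
\]
Whether or not $p\varrho\le w(F)$, this yields $p\varrho\ge w(F)/(8\log 8n)\ge w(A^*)/16$.

\emph{Case 2: $w(F)<w(A^*)\log n$.} Divide $[1/2,1]$ into $J=\lceil\log_2\log n\rceil$ equal intervals. Since $h=1$ on $A^*$, one of them, $[a,b]$, has $w\{h\ge a\}\le2w\{h\ge b\}$. The function $f=\chi_{a,b}(h)$ satisfies $|Qf|_1\le8Jp$, by Lemma~\ref{l:basic}(i). Put $m=32Jp/\eta$. Guess $\gamma$ with
\[
m/2\le\gamma\,w\{h\ge a\}\le m,
\]
and form the network \eqref{e:form} with $\mu=\gamma w$. In this network, $\mu\{f>0\}\le m$ and $\|f\|^2\ge m/4$. Lemma~\ref{l:basic}(ii) gives $\cE(f)\le8Jp\le\eta\|f\|^2$.

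Proposition~\ref{p:small} now returns a set $A_1$ with $\mu(A_1)\le40m$ and $\partial A_1\le\mu(A_1)/32$. Our candidate is $A=\{R1_{A_1}\ge3/4\}$. By Lemma~\ref{l:basic}(iii) and \eqref{e:level},
\[
\capa(A)\le\tfrac43\mu(A_1)\le54m,\qquad w(A)\ge\frac{\mu(A_1)}{2\gamma}.
\]
Its ratio is at least $3/(8\gamma)\ge3w(A^*)/(8m)$. So $\alpha=\lceil54m/p\rceil=O(\beta)$ works in both cases.
\end{proof}

Applying Lemma~\ref{l:oracle} greedily would lose another factor $\log n$, as in set cover. To avoid this we round a linear program, treating its heavily and lightly covered vertices separately. That device comes from partial covering problems \cite{BGKR,IV}. Here \eqref{e:level} pays for all the heavily covered vertices at once.

\begin{proof}[Proof of Theorem~\ref{t:hit}]
Scale so that $\omega$ and $r$ are integral. Let $A^*$ be optimal, and guess $p$ with $\capa(A^*)\le p\le2\capa(A^*)$. Consider the following system in the variables $(w,\xi)$:
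\begin{gather}
0\le w\le\omega,\qquad \xi\ge0,\qquad \sum_x(\omega_x-w_x)+\alpha p\,\xi\le r-\tfrac12,\label{e:dual1}\\
w(A)\le\xi\capa(A)\quad\text{whenever }\capa(A)\le\alpha p.\label{e:dual2}
\end{gather}
If \eqref{e:dual1} holds, then $w(A^*)\ge r-\sum_x(\omega_x-w_x)>\alpha p\xi$. Lemma~\ref{l:oracle} then finds a violated constraint in \eqref{e:dual2}. So the system is infeasible, and the ellipsoid method \cite{GLS} finds in polynomial time a family $\mathcal F$ of sets whose constraints already make it infeasible.

By linear programming duality, we can compute $\lambda_A\ge0$ for $A\in\mathcal F$ such that
\[
\sum_A\lambda_A\capa(A)\le\alpha p,\qquad
\sum_x\omega_x\min\{1,z_x\}\ge r-\tfrac12,\qquad\text{where } z=\sum_A\lambda_A1_A .
\]
Put $A_0=\{z\ge1/4\}$. Applying \eqref{e:level} to $\sum_A\lambda_Ah_A\ge z$ gives $\capa(A_0)\le4\alpha p$. If $\omega(A_0)\ge r$, we are done. Otherwise $r'=r-\omega(A_0)\ge1$, and $\sum_{x\notin A_0}\omega_xz_x\ge r'/2$.

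Suppose that $B\supseteq A_0$ and $\omega(B)<r$. Since $z<1/4$ outside $A_0$,
\[
\sum_A\lambda_A\,\omega(A\setminus B)=\sum_{x\notin B}\omega_xz_x\ge\frac{r'}2-\frac{r'}4=\frac{r'}4 .
\]
Hence some $A\in\mathcal F$ has $\omega(A\setminus B)\ge r'\capa(A)/(4\alpha p)$. Start from $B=A_0$ and add such sets until $\omega(B)\ge r$. The sets before the last add weight less than $r'$, so their costs sum to at most $4\alpha p$. The last costs at most $\alpha p$. Thus $\capa(B)\le9\alpha p$.
\end{proof}

\subsubsection{Escape from the best starting vertex}

We return to the graph $G$. Run the walk in continuous time at rate one, which does not change $u_S$. For an independent exponential time $\zeta$ with mean $\sigma$, put
\[
q_S(x)=\prob_x(T_S\le\zeta)=\Ex_xe^{-T_S/\sigma}.
\]
This is the hitting probability of $V\setminus S$ for the substochastic matrix $\frac\sigma{1+\sigma}P$, so Theorem~\ref{t:hit} applies to it. In particular, $q_S$ is the least function $q\ge1_{V\setminus S}$ with $(I+\sigma L)q\ge0$. From $1-e^{-s}\le s$ we also have
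\begin{equation}\label{e:uq}
u_S\ge\sigma(1-q_S).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Let $S^*$ be optimal, and let $x$ attain $H=\tau_\infty(S^*)$. The Markov property at time $\zeta$ gives $H\le\sigma+(1-q_{S^*}(x))H$. Hence $q_{S^*}(x)\le\sigma/H$. With $C$ as in Theorem~\ref{t:hit}, guess $x$ and $\sigma\in[H/(4C\beta),H/(2C\beta)]$. Apply that theorem with $\nu=1_x$, $\omega=1$ and $r=n-k$. The complement $S$ of its output has $|S|\le k$ and $q_S(x)\le1/2$. So $u_S(x)\ge\sigma/2$ by \eqref{e:uq}. Enlarge $S$ to exactly $k$ vertices.
\end{proof}

\subsubsection{Subgraph detector at one scale}

For the averaged scores, many starting vertices must have long escape times. We treat parts (b)--(d) together. Let $Q=\pi L$, and fix weights $\omega$ with
\[
\omega\le\pi\le\kappa\,\omega .
\]
For (b) we take $\omega$ constant and equal to $\min_x\pi_x$. For (c) and (d) we take $\omega=\pi$ and replace $\kappa$ by $1$.

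Call $f\colon V\to[0,1]$ an \emph{$(m,t)$-trap} if
\[
\omega\{f>0\}\le m,\qquad \omega\{f=1\}\ge m/8,\qquad |Qf|_1\le\kappa m/t .
\]

\begin{proposition}\label{p:scale}
There are a number $\Gamma=O(\beta\kappa\log^2(2\kappa))$ and a polynomial-time algorithm with the following property. Its input includes $0<m<\omega(V)$ and $t>0$. If an $(m,t)$-trap exists, it returns a set $S$ with
\begin{equation}\label{e:goal}
\omega(S)\le m,\qquad \omega\{u_S\ge t/\Gamma\}\ge\frac m{128\kappa}.
\end{equation}
\end{proposition}

The method is summarized in Algorithm~\ref{a:detect}. Each round either finds enough small pieces to assemble a solution, or finds a large, well connected piece. A piece on which the trap is mostly large is a good starting set for Theorem~\ref{t:hit}. Any other such piece can be deleted with little damage to the trap.

\begin{algorithm}[t]
\caption{Subgraph detector at scale $(m,t)$}\label{a:detect}
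\begin{algorithmic}
\State Set $Z=\emptyset$.
\Loop
\State Use Proposition~\ref{p:small} to build $A\subset V\setminus Z$ with small boundary (Step 2).
\State Split $A$ until some part is a core or all parts have measure at most $m/4$ (Step 3).
\If{no core was found}
\State Merge parts of small boundary into $A'$ and \Return $\{R1_{A'}>1/2\}$.
\EndIf
\State For the core $D$, compute $S$ from Theorem~\ref{t:hit} with $\nu=\pi1_D$ (Step 1).
\State If $S$ satisfies \eqref{e:goal}, \Return $S$. Otherwise add $D$ to $Z$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}
Choose $\rho$ of order $1/\log^2(2\kappa)$ so that
\begin{equation}\label{e:rho}
2\sqrt{2\rho}\,\big(1+\log_2(164\kappa)\big)\le1/32 .
\end{equation}
Put $\epsilon=\rho/(C_1\beta)$, where $C_1$ is a sufficiently large absolute constant. Put $\sigma=\epsilon t/\kappa$ and $\Gamma=4\kappa/\epsilon$, so that $t/\Gamma=\sigma/4$.

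Form the network \eqref{e:form} with $\mu=\pi/\sigma$, and multiply its weights and its form by $\sigma$. The weights are now $\pi$, and $R=(I+\sigma L)^{-1}$. If $f$ is the trap, Lemma~\ref{l:basic}(ii) gives
\[
\cE(f)\le\sigma|Qf|_1\le\epsilon m .
\]

Call $D$ a \emph{core} if $\pi(D)>m/4$ and $\min_a\sum_{x\in D}\pi_x(\phi_x-a)^2\le\cE_D(\phi)/\rho$ for all $\phi$. This is an eigenvalue condition, and the inequality is trivial for a single vertex. If $\phi$ vanishes on at least half of a core $D$, measured by $\pi$, then Cauchy--Schwarz gives
\begin{equation}\label{e:poinc}
\sum_{x\in D}\pi_x\phi_x^2\le2\cE_D(\phi)/\rho .
\end{equation}
Call a core \emph{good} if $f\ge1/2$ on at least half of it, and \emph{bad} otherwise.

\emph{Step 1: a good core gives a solution.} Let $D$ be good. Applying \eqref{e:poinc} to $(1/2-f)_+$ gives $\pi(D\cap\{f\le1/4\})\le32\epsilon m/\rho$. Put $S^*=\{f>0\}$, $f_1=\chi_{0,1/4}(f)$, and
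\[
\psi=1-f_1+\sigma R(Lf_1)_+ .
\]
Then $\psi\ge1_{V\setminus S^*}$ and $(I+\sigma L)\psi\ge0$, so $q_{S^*}\le\psi$. Using $\pi^TR=\pi^T$ and Lemma~\ref{l:basic}(i), we obtain
\[
\sum_{x\in D}\pi_xq_{S^*}(x)\le\frac{32\epsilon m}\rho+\sigma|Qf_1|_1\le\frac{48\epsilon m}\rho .
\]
Apply Theorem~\ref{t:hit} with $\nu=\pi1_D$ and $r=\omega(V)-m$. The complement $S$ of its output has $\omega(S)\le m$ and
\[
\sum_{x\in D}\pi_xq_S(x)\le\frac{48C\beta\epsilon m}{\rho}\le\frac m{16}\le\frac{\pi(D)}4 .
\]
Thus $q_S\le1/2$ on at least half of $D$, and \eqref{e:uq} gives \eqref{e:goal}. It follows that every core added to $Z$ is bad.

\emph{Step 2: deleting bad cores preserves the trap.} Let $Z$ be a disjoint union of bad cores, and put $f_2=(2f-1)_+$. Summing \eqref{e:poinc} over these cores gives
\[
\|f_21_Z\|^2\le2\cE(f_2)/\rho\le8\epsilon m/\rho .
\]
This bound does not depend on the number of cores. The function $g=f_21_{V\setminus Z}$ therefore satisfies
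\[
\cE(g)\le2\cE(f_2)+4\|f_21_Z\|^2\le\frac{40\epsilon m}\rho\le\frac{\eta m}{32},\qquad
\pi\{g=1\}\ge\frac m{16},\qquad \pi\{g>0\}\le\kappa m .
\]

Start with $A=\emptyset$. While $\pi(A)<m/32$, consider the network on $V\setminus(Z\cup A)$ in which edges to $A$ are deleted and edges to $Z$ become killing terms. The restriction of $g$ has squared norm at least $m/32$ and energy at most $\cE(g)$. So Proposition~\ref{p:small} applies with size $\kappa m$, and we add its output to $A$. Every edge leaving the final set $A$, and every killing term on it, was counted in the boundary of one of these outputs. Hence, in the original network,
\[
m/32\le\pi(A)\le41\kappa m,\qquad \partial A\le\pi(A)/32 .
\]

\emph{Step 3: splitting $A$.} We use recursive spectral partitioning, as in \cite{KVV}, starting from the single part $A$. Suppose that a part $D$ has $\pi(D)>m/4$. If it is a core, we run Step 1 on it. If it is not, Cheeger's inequality splits it into $D_1,D_2$ with $\cE_D(1_{D_1})\le\sqrt{2\rho}\min_i\pi(D_i)$. Charge this cut to the lighter side. A vertex is charged at most $1+\log_2(164\kappa)$ times.

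Suppose that no core appears. Then all final parts have measure at most $m/4$, and by \eqref{e:rho} their boundaries sum to at most $\pi(A)/16$. The parts with $\partial D\le\pi(D)/8$ thus have total measure at least $\pi(A)/2\ge m/64$. Some union $A'$ of them has
\[
m/64\le\pi(A')\le m/2,\qquad \partial A'\le\pi(A')/8 .
\]
Put $\psi=R1_{A'}$ and $S=\{\psi>1/2\}$. By Lemma~\ref{l:basic}(iii), $\omega(S)\le\pi(S)\le m$ and $L\psi\le1/\sigma$. The maximum principle gives $u_S\ge\sigma(\psi-1/2)$. So $u_S\ge\sigma/4$ on $\{\psi\ge3/4\}$, which has $\pi$-measure at least $m/128$. This proves \eqref{e:goal}.

Every unsuccessful round enlarges $Z$, and Step 2 applies again after each one. So the algorithm returns a solution after at most $n$ rounds.
\end{proof}

\subsubsection{Combining the scales}

We obtain traps by dyadic truncation, as in the proofs of Maz'ya's capacitary inequalities \cite{Maz}. Keeping only the best scale would lose a logarithm, so we take a union over scales.

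Let $m_0<\omega(V)$ be the budget, namely $k\min_x\pi_x$ or $\delta$, and let $m_i=2^{-i}m_0$. For each $i\ge0$ with $m_i\ge\min_x\omega_x$, run Proposition~\ref{p:scale} with $m=m_i$. Do this for all powers of two $t$ between $2^{-7}$ and an exponential upper bound on all escape times. Let $t_i$ be the largest $t$ for which the output satisfies \eqref{e:goal}, and let $S_i$ be that output. If there is no such $t$, put $t_i=0$ and $S_i=\emptyset$.

\begin{proof}[Proof of Theorem~\ref{t:main}(b) and (c)]
Write $\mathcal T(S)=\sum_x\omega_xu_S(x)$. Let $S^*$ maximize $\mathcal T$ subject to $\omega(S^*)\le m_0$. Put $u=u_{S^*}$ and $b_j=\omega\{u>2^j\}$ for $j\in\mathbb Z$. Then $\mathcal T(S^*)\le\Sigma:=\sum_j2^jb_j<\infty$. Call $j$ \emph{regular} if $0<b_j\le4b_{j+1}$. We have
\[
\Sigma=\sum_j2^{j+1}b_{j+1}\le2\sum_{j\text{ regular}}2^jb_j+\frac\Sigma2,
\qquad\text{so}\qquad \Sigma\le4\sum_{j\text{ regular}}2^jb_j .
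\]

Suppose that $j$ is regular and $m_i/2<b_j\le m_i$. Since $Qu=\pi$ on $S^*$, Lemma~\ref{l:basic}(i) shows that $\chi_{2^j,2^{j+1}}(u)$ is an $(m_i,2^{j-2})$-trap. For a given $i$, the largest such $j$ is at least $-2$, because $u\ge1$ on $S^*$. That value of $j$ gives $t_i\ge2^{j-2}$. Summing a geometric series for each $i$, we obtain
\[
\mathcal T(S^*)\le32\sum_{i\ge0}t_im_i .
\]

The set $S=\bigcup_{i\ge1}S_i$ has $\omega(S)\le m_0$, and $u_S\ge u_{S_i}$ for each $i\ge1$. So for every $s>0$,
\[
\omega\{u_S\ge s/\Gamma\}\ge\frac1{128\kappa}\max_{i\ge1:\,t_i\ge s}m_i\ge\frac1{256\kappa}\sum_{i\ge1:\,t_i\ge s}m_i .
\]
Integrating in $s$ gives $256\kappa\Gamma\,\mathcal T(S)\ge\sum_{i\ge1}t_im_i$. Also $128\kappa\Gamma\,\mathcal T(S_0)\ge t_0m_0$. The better of $S$ and $S_0$ is thus within a factor $O(\kappa\Gamma)=O(\beta\kappa^3)$ of the optimum. This proves (c). After enlarging the set to $k$ vertices, it also proves the bound involving $\kappa$ in (b).

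The bound involving $k$ follows from part (a), because $\tau_\infty(S)\le n\tau(S)\le k\tau_\infty(S)$ when $|S|=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(d)]
Let $\phi\ge0$ be a principal eigenfunction of an optimal set, extended by zero, and write $\Lambda=\Lambda(\delta)\le1$. Put $b_j=\pi\{\phi>2^j\}$. Choose $j$ maximizing $4^jb_j$, and let $a=2^{j-1}$. Then $b_{j-1}\le4b_j$, and
\[
\sum_{x:\phi_x>a}\pi_x\phi_x\le\sum_{l\ge j-1}2^{l+1}4^{j-l}b_j=16\,a\,b_j .
\]
Since $Q\phi=\Lambda\pi\phi$ on $\{\phi>0\}$, Lemma~\ref{l:basic}(i) gives $|Q\chi_{a,2a}(\phi)|_1\le64\Lambda b_j$. Choose $i$ with $m_i/2<b_{j-1}\le m_i$. Then $\chi_{a,2a}(\phi)$ is an $(m_i,t)$-trap for every $t\le1/(64\Lambda)$, so $t_i\ge1/(128\Lambda)$. By self-adjointness of $L$ in $\ell^2(\pi)$ and \eqref{e:goal},
\[
\frac{m_i}{\lambda(S_i)}\ge\frac{\pi(S_i)}{\lambda(S_i)}\ge\tau_\pi(S_i)\ge\frac{t_im_i}{128\,\Gamma}.
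\]
Hence $\lambda(S_i)=O(\beta\Lambda)$. Return the nonempty $S_i$ with the smallest eigenvalue.
\end{proof}

\section{Hardness Results}\label{s:hard}

Consider a weighted undirected graph on $N$ vertices, with walk matrix $P_0$ and stationary distribution $\mu$. Let $e(T)=\langle1_T,P_01_T\rangle_\mu$. The expansion of $T$ is $1-e(T)/\mu(T)$. The Small-Set Expansion Hypothesis \cite{RS} asserts that for every $\varepsilon>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish on regular graphs. In the first, some set of measure $\delta$ has expansion at most $\varepsilon$. In the second, every such set has expansion at least $1-\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{t:hard}(a)]
Take $\varepsilon<1/2$. We may assume $\delta\le2/3$, since otherwise the second case never occurs. Put $P=(1-\varepsilon)P_0+\varepsilon11^T/N$ and $k=\delta N$. Every set of $k$ vertices has $u_S\le3/\varepsilon$. In the second case, a walk started uniformly in such a set survives its first step with probability at most $2\varepsilon$. Hence $\sum_xu_S(x)\le7k$. In the first case, the set $S$ of small expansion satisfies
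\[
\sum_xu_S(x)=1^TL_{SS}^{-1}1\ge\frac{k^2}{1^TL_{SS}1}\ge\frac k{2\varepsilon}.
\]
The ratio $1/(14\varepsilon)$ is arbitrarily large.
\end{proof}

For part (b) we use a theorem of Raghavendra, Steurer and Tulsiani \cite[Theorem~3.5]{RSTu}. Fix its noise parameter to be a small constant, and bound Gaussian noise stability by hypercontractivity. It then gives a constant $a_0>0$ such that, under the hypothesis, the following cases are NP-hard to distinguish for every integer $q\geq2$ and every $\gamma>0$:
\begin{itemize}
\item[] \textsc{Yes}: some $T$ has $\mu(T)=1/q$ and $e(T)\ge\mu(T)/2$;
\item[] \textsc{No}: every $T$ has $e(T)\le\mu(T)^{1+a_0}+\gamma$.
\end{itemize}
Let $p_\ell(T)$ be the probability that the stationary walk lies in $T$ at all times $0,\dots,\ell$.

\begin{lemma}\label{l:block}
For every $D$ and every sufficiently large even $\ell$, put $q=2^\ell$. There is $\gamma>0$ such that the following holds. In the \textsc{Yes} case, some $T$ with $\mu(T)=1/q$ has $p_\ell(T)\ge q^{-2}$. In the \textsc{No} case, every $T$ with $\mu(T)\le q^{-1/2}$ has $p_\ell(T)\le q^{-2D}$.
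\end{lemma}

\begin{proof}
Since $\ell$ is even, Jensen's inequality for the spectral measure of $(P_0)_{TT}$ gives $p_\ell(T)\ge\mu(T)(e(T)/\mu(T))^\ell$. This proves the first claim.

For the second, put $\rho=q^{-a_0/2}$. Let $Z$ be a maximal subset of $T$ with $e(Z)\ge2\rho\mu(Z)$. The \textsc{No} condition gives $\mu(Z)\le\gamma/\rho$. By maximality and superadditivity of $e$, every $T'\subset T\setminus Z$ has $e(T')\le2\rho\mu(T')$.

Let $\phi\ge0$ be supported on $T\setminus Z$, and let $(x,y)$ be one step of the stationary walk. Integrating over level sets gives $\Ex\min(\phi_x^2,\phi_y^2)\le2\rho\|\phi\|^2$. Also $\Ex\max(\phi_x^2,\phi_y^2)\le2\|\phi\|^2$, so $\Ex\,\phi_x\phi_y\le2\sqrt\rho\,\|\phi\|^2$ by Cauchy--Schwarz. The restriction of $P_0$ to $T\setminus Z$ thus has norm at most $2\sqrt\rho$, and
\[
p_\ell(T)\le(\ell+1)\gamma/\rho+(2\sqrt\rho)^\ell=(\ell+1)\gamma/\rho+q^{1-a_0\ell/4}.
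\]
Take $\ell$ large and then $\gamma$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard}(b)]
Fix an integer $D>4/\varepsilon$. Take $\ell,q,\gamma$ from Lemma~\ref{l:block}, with $4(\ell+1)\le q^{1/2}$. We may assume that $N$ is large. Let $B$ be the least integer with $q^B\ge N$, and put $s=q^{DB}$, which is polynomial in $N$.

\emph{Construction.} A \emph{block} consists of $\ell+1$ layers. In each layer, each vertex $v$ of the instance is represented by a directed path of $\lceil qN\mu_v\rceil$ vertices. The walk enters the first layer at the start of a path chosen according to $\mu$, and it passes between consecutive layers according to $P_0$. Place $B$ blocks in series, with independent entrances. Together they have $N_0\le q^{2B}=s^{2/D}$ vertices.

Add a directed cycle $F$ of length $s$. From each vertex of $F$, the walk enters the first block with probability $s^{-2}$ and otherwise follows the cycle. The last block leads to a vertex $o$. There the walk stays with probability $1-1/M$, where $M=s^4$, and otherwise jumps to a uniformly random vertex of the whole graph. The graph is strongly connected and has $n=s+N_0+1\le2s$ vertices. Put
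\[
k_0=2N(\ell+1)B,\qquad k=s+k_0+1<n .
\]
From any vertex, the expected time to reach $o$ is at most $2s^2$. Between consecutive uniform jumps, the expected time is at most $2M$ and each vertex is visited with probability at least $1/n$. Hence $\kappa\le2Mn\le2n^5$.

\emph{The \textsc{Yes} case.} Select $F$, $o$, and the paths of $T$ in every layer. This uses at most $2N$ vertices per layer, so it fits the budget. From $F$, the walk reaches $o$ without escaping with probability at least $q^{-2B}$. The optimum of $\sum_xu_S(x)$ is therefore at least $s^{1-2/D}M$.

\emph{The \textsc{No} case.} Let $|S|=k$. We claim that, from any vertex of $F$, the walk reaches $o$ without escaping with probability at most $1/s$. This is trivial if $o\notin S$. If $F\not\subset S$, the walk must leave the cycle within $s$ steps, which has probability at most $1/s$. Otherwise $S$ has $k_0$ vertices in the blocks, so at least half of the blocks contain at most $4N(\ell+1)$ of them. For such a block, let $T$ consist of the instance vertices whose path lies entirely in $S$ in at least one layer. Then $\mu(T)\le4(\ell+1)/q\le q^{-1/2}$. By Lemma~\ref{l:block}, the walk crosses this block inside $S$ with probability at most $q^{-2D}$. Independence gives the bound $q^{-DB}=1/s$, which proves the claim.

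It follows that $u_S(o)\le M+2s^2+\big(1/s+(N_0+1)/n\big)u_S(o)$, so $u_S(o)\le3M$. Therefore
\[
\sum_xu_S(x)\le2s^2n+(N_0+2)\cdot3M=O(s^{2/D}M).
\]
The two cases differ by a factor $\Omega(s^{1-4/D})$, which exceeds $n^{1-\varepsilon}$ for large $N$.
\end{proof}

\section{Discussion}\label{s:disc}

The results suggest a choice of objective for directed data. In the hard graphs of Section~\ref{s:hard}, the uniform mean is dominated by many starting vertices that each have a small chance of reaching one very slow vertex. Maximizing that chance is the hard part. The stationary mean and the score $\tau_\infty$ do not reward such rare events in the same way, and both can be approximated within $O(\beta)$ on every strongly connected graph. We end with two directions that we have not resolved.

\subsection{Sharper and faster algorithms}
For regular graphs, a gap remains between the factor $O(\beta)$ and the conditional exclusion of constant factors. The factor $\log\log n$ enters only in Case 2 of Lemma~\ref{l:oracle}, and we do not know whether it is needed. We have not optimized the power of $\kappa$. Our algorithms use semidefinite programming and the ellipsoid method, and their constants are large, so they are not practical replacements for the rearrangement method of \cite{BFMMO}. It would be useful to obtain a polylogarithmic guarantee from a small number of Poisson solves.

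\subsection{Partitioning}
The partitioning problem of \cite{BFMMO} asks for several disjoint sets that all have long escape times. Our method relies on the fact that excluding extra vertices never violates the size constraint. In a partition, a vertex excluded from one part must be placed in another. A guarantee for that problem would need a version of Theorem~\ref{t:hit} for several competing starting distributions.

\begin{thebibliography}{99}

\bibitem{ABS} S.~Arora, B.~Barak, and D.~Steurer, \emph{Subexponential algorithms for unique games and related problems}, J. ACM \textbf{62} (2015).

\bibitem{BFK} N.~Bansal, U.~Feige, R.~Krauthgamer, K.~Makarychev, V.~Nagarajan, J.~Naor, and R.~Schwartz, \emph{Min-max graph partitioning and small set expansion}, FOCS 2011.

\bibitem{BPP} I.~Benjamini, R.~Pemantle, and Y.~Peres, \emph{Martin capacity for Markov chains}, Ann. Probab. \textbf{23} (1995).

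\bibitem{BGKR} S.~K. Bera, S.~Gupta, A.~Kumar, and S.~Roy, \emph{Approximation algorithms for the partition vertex cover problem}, Theoret. Comput. Sci. \textbf{555} (2014).

\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and A.~Vijayaraghavan, \emph{Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph}, STOC 2010.

\bibitem{BFMMO} Z.~M. Boyd, N.~Fraiman, J.~L. Marzuola, P.~J. Mucha, and B.~Osting, \emph{An escape time formulation for subgraph detection and partitioning of directed graphs}, arXiv:2212.12839.

\bibitem{CMM} M.~Charikar, K.~Makarychev, and Y.~Makarychev, \emph{Near-optimal algorithms for unique games}, STOC 2006.

\bibitem{FY} U.~Feige and O.~Yahalom, \emph{On the complexity of finding balanced oneway cuts}, Inform. Process. Lett. \textbf{87} (2003).

\bibitem{GMT} S.~Goel, R.~Montenegro, and P.~Tetali, \emph{Mixing time bounds via the spectral profile}, Electron. J. Probab. \textbf{11} (2006).

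\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric algorithms and combinatorial optimization}, Springer, 1988.

\bibitem{Hunt} F.~Y. Hunt, \emph{Finding optimal sinks for random walkers in a network}, arXiv:1704.02365.

\bibitem{IV} T.~Inamdar and K.~Varadarajan, \emph{On partial covering for geometric set systems}, SoCG 2018.

\bibitem{KVV} R.~Kannan, S.~Vempala, and A.~Vetta, \emph{On clusterings: good, bad and spectral}, J. ACM \textbf{51} (2004).

\bibitem{KL} T.~C. Kwok and L.~C. Lau, \emph{Finding small sparse cuts locally by random walk}, arXiv:1204.4666.

\bibitem{Man} P.~Manurangsi, \emph{Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph}, STOC 2017.

\bibitem{MMG} C.~Mavroforakis, M.~Mathioudakis, and A.~Gionis, \emph{Absorbing random-walk centrality: theory and algorithms}, arXiv:1509.02533.

\bibitem{Maz} V.~Maz'ya, \emph{Sobolev spaces}, 2nd ed., Springer, 2011.

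\bibitem{OW} R.~O'Donnell and D.~Witmer, \emph{Markov chain methods for small-set expansion}, arXiv:1204.4688.

\bibitem{OT} S.~Oveis Gharan and L.~Trevisan, \emph{Approximating the expansion profile and almost optimal local graph clustering}, arXiv:1204.2021.

\bibitem{Rac} H.~R\"acke, \emph{Optimal hierarchical decompositions for congestion minimization in networks}, STOC 2008.

\bibitem{RS} P.~Raghavendra and D.~Steurer, \emph{Graph expansion and the unique games conjecture}, STOC 2010.

\bibitem{RSTe} P.~Raghavendra, D.~Steurer, and P.~Tetali, \emph{Approximations for the isoperimetric and spectral profile of graphs and related parameters}, STOC 2010.

\bibitem{RSTu} P.~Raghavendra, D.~Steurer, and M.~Tulsiani, \emph{Reductions between expansion problems}, arXiv:1011.2586.

\bibitem{SF} Z.~Svitkina and L.~Fleischer, \emph{Submodular approximation: sampling-based algorithms and lower bounds}, SIAM J. Comput. \textbf{40} (2011).

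\end{thebibliography}

\end{document}
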